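\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Proj}{\mathsf{Proj}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\zP}{z^{\mathsf{P}}}
\newcommand{\sP}{s^{\mathsf{P}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\smallbreak\noindent\textbf{#1}\ }

\title{Online Feedback Optimization with Forward-Looking Assets:\\
Foresight Is a Non-Minimum-Phase Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online feedback optimization (OFO) with decision-dependent distributions treats a price-responsive asset as a map from the current price to a random response. An asset that knows it is inside a feedback loop behaves differently: it distorts today's response in order to move tomorrow's prices. We show that this foresight acts as a non-minimum-phase zero at $1/\beta$, where $\beta$ is the asset's discount factor. A first-order all-pass filter on the posted prices restores the price-taking tracking bound of the primal-dual method for step-sizes up to order $1-\beta$. This holds in every Nash equilibrium, for any number of assets, and without knowledge of their utilities. Conversely, in a power-balance model we prove a conservation law that binds every controller. It determines the minimax tracking error, up to absolute constants, as a function of drift, noise, discounting and market share. For small stationary disturbances it gives an exact formula that extends the Kolmogorov--Szeg\H{o} prediction formula. Reducing the step-size does not attain these limits, and neither does any controller without an inverse response.
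\end{abstract}

\section{Introduction}

In online feedback optimization (OFO), an optimization algorithm runs in closed loop with a plant, and measurements stand in for a model of the disturbances \cite{bds,hau}. Lauand and Dall'Anese \cite{ld} extended this approach to constrained problems on plants of the form
\begin{equation}\label{e:plant}
y_n=Fu_n+G\Phi_n+Dr_n,\qquad \Phi_n\sim\mathcal D(u_n),
\end{equation}
with input $u_n$, output $y_n$, disturbance $r_n$ and an unknown distribution map $\mathcal D$. They show that a projected primal-dual method tracks the performatively stable points $\zP_n$. These are the saddle points of a regularized Lagrangian under the distribution that they themselves induce. In their application, $u_n$ contains prices and $\Phi_n$ is the response of a few flexible loads, such as data centers.

The relation $\Phi_n\sim\mathcal D(u_n)$ says that these assets take prices as given. Feedback undermines that premise, because it makes future prices a function of current responses. Suppose then that asset $i\in\{1,\dots,N\}$ faces the price vector $w^i_n$ and chooses its responses to maximize
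\begin{equation}\label{e:payoff}
\sum_{n\ge0}\beta_i^n\,\E\big[U^{i,(n)}(\Phi^i_n,w^i_n,\gamma_n)\big],
\end{equation}
where $\gamma_n$ is a random shock. Let $\beta<1$ be an upper bound on the $\beta_i$, and call $H:=1/(1-\beta)$ the \emph{horizon}. The map $\mathcal D$ describes what the assets would do if they maximized each term of \eqref{e:payoff} separately. We ask how accurately a controller can make them follow $\mathcal D$ while it tracks $\zP_n$, when posted prices are its only incentive instrument.

There are three obstacles. (i) A small distortion of the response costs the asset a second-order amount and moves its future revenue by a first-order amount. (ii) The controller does not know the utilities, so it cannot tell a distortion from a disturbance. (iii) Several assets play a repeated game, whose equilibria may involve tacit collusion.

Let $\widehat\Psi_n$ be the measured primal-dual direction. We study the scheme
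\begin{subequations}\label{e:alg}
\begin{align}
x_n&=\Proj_{\cZ^{(n)}}(s_n), & s_{n+1}&=(1-\alpha)s_n+\alpha\,(x_n-a\widehat\Psi_n),\label{e:pd}\\
w^i_n&=p^i_n+\hat\beta_i\,(p^i_n-x^i_n), & p^i_{n+1}&=\hat\beta_i\,p^i_n+(1-\hat\beta_i)\,x^i_n,\label{e:filter}
\end{align}
\end{subequations}
where $x^i_n$ is the price block of $x_n$ for asset $i$, and $p^i_0=x^i_0$. The applied point $z_n$ is $x_n$ with each $x^i_n$ replaced by $w^i_n$. Line \eqref{e:pd} is the primal-dual recursion with step $a\alpha$, written in anti-windup, or normal-map \cite{rob}, form. Line \eqref{e:filter} is an all-pass filter with a zero at $1/\hat\beta_i$. When $\hat\beta_i=\beta_i$, it guarantees that
\begin{equation}\label{e:pv}
(1-\beta_i)\sum_{j\ge0}\beta_i^j\,w^i_{n+j}=p^i_n
\end{equation}
whatever happens after time $n$. The assets can change the timing of future prices, but not their present value.

\head{Contributions:}
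We show that the zero in \eqref{e:filter} is sufficient in general, and that it is unavoidable already in a scalar model.

\emph{Sufficiency.} For $\alpha\le c/H$ and $\hat\beta_i=\beta_i$, every Nash equilibrium satisfies
\begin{equation}\label{e:introUB}
\limsup_{n\to\infty}\E\|z_n-\zP_n\|^2\le C\Big(\alpha\sigma^2+\varepsilon_m^2+\frac{\psi^2}{\alpha^2}\Big).
\end{equation}
Here $\sigma$ measures noise, $\varepsilon_m$ measurement error and $\psi$ drift. The same bound controls the departure from price-taking (Theorem~\ref{t:main}). It has the form known for price takers \cite{cdh,ld}, so foresight costs only a cap on the step-size. The discount factors can be elicited once, with no loss in order (Corollary~\ref{t:unknown}).

\emph{Necessity.} In a power-balance model with one strategic asset, the discounted price response of any accurate controller vanishes to first order (Theorem~\ref{t:cons}). If the asset has market share $\kappa$, the minimax mean-square error over all nonlinear and randomized controllers is
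\begin{equation}\label{e:law}
\cE^*\asymp\min\{\psi H,\kappa^2\}^2+\psi^2+(\sigma^2\psi)^{2/3}
\end{equation}
(Theorem~\ref{t:minimax}). For small stationary disturbances we also find the exact constant (Theorem~\ref{t:exact}). When $\psi H\ll\kappa^2$, the unfiltered method has mean-square error at least of order $\kappa^2\psi H$ for every step-size in $(0,1]$ (Proposition~\ref{t:slow}).

\head{Relevant Literature:}
\emph{Feedback Optimization and Decision-Dependent Distributions.} Performative stability was introduced in \cite{per} and extended to saddle-point and constrained problems in \cite{wd,wang,ld}. The term $(\sigma^2\psi)^{2/3}$ is the usual cost of tracking in noise \cite{cdh}, and our lower bound for that term adapts the block construction of \cite{bgz}. Real-time pricing is studied as a feedback loop in \cite{rdm}. In these works the responding agents do not anticipate their effect on the algorithm.

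\emph{Forward-Looking Agents.} The incentive to distort is the ratchet effect \cite{wei}. Its influence on the outcome of retraining is described in \cite{zmsj,zzm}. For learning a fixed environment, \cite{ars} proves a regret lower bound linear in $H$, and \cite{gbb} obtains optimal regret under a budget on manipulation. The closest general method is that of Haghtalab, Lykouris, Nietert and Wei \cite{hlnw}. They delay feedback by $H\log(H/\epsilon)$ periods, which makes every response $\epsilon$-optimal for a myopic agent. Our controller uses no such delay. It removes the logarithm through an inverse response, and we show that an inverse response is needed to do so.

\emph{Quotas and Limits of Feedback.} Fixing a total in advance to remove the incentive to misreport is a known idea in mechanism design. It appears as promised utility \cite{tw}, as linked decisions \cite{js} and, closest to \eqref{e:pv}, as Frankel's discounted quotas \cite{fra}. Linear filters are designed against a discounting agent in \cite{hl}. The limits imposed by non-minimum-phase zeros of a physical plant are classical \cite{fl,qd}. To our knowledge, the derivation of such a zero from incentives, the resulting sharp tracking limits, and the guarantee \eqref{e:introUB} for all equilibria with unknown utilities are new.

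\section{Main Results}

\subsection{Preliminaries}

\head{Notation:}
The Euclidean norm is $\|\cdot\|$, and $\|X\|_2:=(\E\|X\|^2)^{1/2}$. For a sequence $X$ and $\rho\in(0,1)$, put
\[
\av{X}^{\rho}_n:=(1-\rho)\sum_{j\ge0}\rho^jX_{n+j},\qquad \av{X}_n:=\av{X}^\beta_n .
\]
Fix $0<\mu\le1\le L$ and set $a=\mu/L^2$ in \eqref{e:pd}. The letters $c,C$ denote positive constants that depend only on $\mu$ and $L$ and may change between lines.

Write $z=(w,v)$, where $w=(w^1,\dots,w^N)$ and $v$ collects the directly actuated inputs and the dual variables. Each $\cZ^{(n)}$ is a nonempty closed convex subset of $\cW\times\cV$. Here $\cV$ is convex, and $\cW=\prod_i\cW^i$ is convex and compact. The filter can overshoot, so $w^i_n$ lies in $\cW^i_+:=2\cW^i-\cW^i$. Let $\cZ_+:=\prod_i\cW^i_+\times\cV$.

In period $n$ the controller applies $z_n$, the shock $\gamma_n$ is drawn, and the assets act. The controller then observes
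\[
\widehat\Psi_n=\Psi^{(n)}(z_n,\Phi_n,\gamma_n)+\varepsilon^\bullet_n .
\]
The data $\{\cZ^{(n)},\Psi^{(n)},U^{i,(n)}\}$ may be random, but no action affects them. Let $\cF_n$ be generated by these data, all random seeds, and the history up to the choice of $z_n$. The shocks are identically distributed, and $\gamma_n$ is independent of $\cF_n$. An asset may observe any part of $(\cF_n,\gamma_n)$ that suffices to compute its own price-taking response.

\head{(A1)} On a closed convex action set, $U^{i,(n)}(\cdot,w^i,\gamma)$ is continuous and $\mu$-strongly concave. Its maximizer is the price-taking response $\nu^{i,(n)}(w^i,\gamma)$. On $\cW^i_+$, the surplus
\[
\Pi^{i,(n)}(w^i):=\E_\gamma\max_\phi U^{i,(n)}(\phi,w^i,\gamma)
\]
satisfies $|\Pi^{i,(n)}|\le L$ and $\|\nabla\Pi^{i,(n)}\|\le L$, and its gradient is $L$-Lipschitz.

\head{(A2)} One of the following holds: (a) every $\Pi^{i,(n)}$ is $\mu$-strongly convex; (b) every $\Pi^{i,(n)}$ is convex and independent of $n$, and $\hat\beta_i=\beta_i$; (c) $N=1$.

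\head{(A3)} On $\cZ_+$, the random vector $\Psi^{(n)}(z,\nu^{(n)}(w,\gamma),\gamma)$ has total variance at most $\sigma^2$ with respect to $\gamma$. Its mean $\bar\Psi^{(n)}(z)$ is $\mu$-strongly monotone and $L$-Lipschitz. The map $\Psi^{(n)}$ is $L$-Lipschitz in $\Phi$, and $\|\varepsilon^\bullet_n\|_2\le\varepsilon_m$ under all strategies.

\head{(A4)} From one period to the next, $\bar\Psi^{(n)}$ and $\Proj_{\cZ^{(n)}}$ change by at most $\psi$ at every point. The gradient $\nabla\Pi^{i,(n)}$ changes by at most $\psi_i$, where $\sum_i\psi_i^2\le\psi^2$.

\head{(A5)} We have $\beta_i,\hat\beta_i\in[\frac12,\beta]$. The $\hat\beta_i$ are $\cF_0$-measurable and satisfy $\sum_i(\hat\beta_i-\beta_i)^2\le\varepsilon_\beta^2$, with $H\varepsilon_\beta\le\frac1{10}$.

\smallskip
If the utility is revenue $\phi^\top w^i$ minus a cost, the surplus is a convex conjugate and hence convex. Case (a) then covers smooth costs, including the response $\Phi=Ew+\xi$ with $E$ diagonal and positive that is used in \cite{ld}. Case (b) allows capacity limits. Case (c) allows one asset or cartel whose utility depends on the signal $w$ in any smooth way.

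The monotonicity, Lipschitz and variance bounds on the price-taking loop are those that follow from \cite[Lemma~2.1]{ld} under the sensitivity condition of that paper. We impose them on the larger set $\cZ_+$. The pointwise Lipschitz condition in $\Phi$ holds there if, for example, the constraints are affine.

By (A3), the map $\cT^{(n)}:=(I-a\bar\Psi^{(n)})\circ\Proj_{\cZ^{(n)}}$ is a contraction with factor $1-\chi$, where $\chi:=\mu^2/(2L^2)$. Let $\sP_n$ be its fixed point, and assume $\|\sP_0\|_2<\infty$. The point $\zP_n:=\Proj_{\cZ^{(n)}}(\sP_n)$ solves the variational inequality for $\bar\Psi^{(n)}$ on $\cZ^{(n)}$. It is the performatively stable point of \cite{ld} whenever the dual set contains the stable multipliers.

\subsection{Analysis of the Filtered Primal-Dual Algorithm}

Define the \emph{distortion} and the \emph{filter gap} by
\[
d^i_n:=\Phi^i_n-\nu^{i,(n)}(w^i_n,\gamma_n),\qquad q^i_n:=x^i_n-p^i_n .
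\]
Asset $i$ \emph{switches at time $n$} if it follows its strategy before $n$ and takes prices from $n$ on, while the other assets keep their strategies. A strategy profile is \emph{individually rational} if no switch raises the payoff of the asset that makes it. Every Nash equilibrium is individually rational, and so is universal price-taking. Assumptions (A1)--(A5) are in force in the next three lemmas.

The first lemma extends \eqref{e:pv} and compares the variation of future prices with the filter gap.

\begin{lemma}\label{t:filter}
Along every trajectory, and for all $i$ and $n$,
\[
\av{w^i}^{\beta_i}_n-p^i_n=\frac{\beta_i-\hat\beta_i}{1-\beta_i}\av{q^i}^{\beta_i}_n,\qquad
\tfrac14\av{\|q^i\|^2}^{\beta_i}_n\le\av{\|w^i-p^i_n\|^2}^{\beta_i}_n\le4\av{\|q^i\|^2}^{\beta_i}_n .
\]
\end{lemma}

With the present value fixed, the gain from manipulation is of second order, like its cost. The gap therefore bounds the distortion.

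\begin{lemma}\label{t:inc}
Let $\{\bar q_n\}$ be nonincreasing. Suppose that $\|q_n\|_2\le\bar q_n$ for all $n$ under an individually rational profile. In case (A2)(c), suppose that this also holds under every switch. Then
\[
\av{\E\|d\|^2}_n\le C\big(\bar q_n^2+H^2\psi^2+H^2\varepsilon_\beta^2\big)\qquad\text{for all }n.
\]
\end{lemma}

In the other direction, the distortion bounds the gap, with a gain that is small when $\alpha H$ is small. Let
\[
\varrho:=1-\alpha\chi/2,\qquad \omega_n:=\varrho^n\|s_0-\sP_0\|_2+\omega_\infty,
\]
where $\omega_\infty$ is any number larger than $\sqrt\alpha\,\sigma+\varepsilon_m+\psi/\alpha+H\varepsilon_\beta$.

\begin{lemma}\label{t:loop}
Let $\alpha\le c/H$. Consider any strategies for which $\av{\E\|d\|^2}_n\le\bar d^{\,2}\omega_n^2$ for all $n$. Then, for all $n$,
\[
\|s_n-\sP_n\|_2\le C(1+\bar d)\,\omega_n,\qquad \|q_n\|_2\le C\sqrt{\alpha H}\,(1+\bar d)\,\omega_n .
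\]
\end{lemma}

Closing this loop gives our first main result.

\begin{theorem}\label{t:main}
Suppose that (A1)--(A5) hold. There are $c,C>0$, depending only on $\mu$ and $L$, with the following property. If $0<\alpha\le c/H$, then under \eqref{e:alg} every individually rational profile satisfies, for all $n$,
\begin{equation}\label{e:main}
\E\|z_n-\zP_n\|^2+\av{\E\|d\|^2}_n\le
C\Big(e^{-c\alpha n}\|s_0-\sP_0\|_2^2+\alpha\sigma^2+\varepsilon_m^2+\frac{\psi^2}{\alpha^2}+H^2\varepsilon_\beta^2\Big).
\end{equation}
\end{theorem}

For a static problem with no noise and no mismatch, every equilibrium thus converges geometrically to price-taking behavior at the stable point. With $\alpha=c/H$ the time constant is $O(H)$.

The controller needs only the upper bound $\beta$ if it can ask each asset one question. Suppose that $\cW^i$ contains two points $\bar w^i\pm\xi^i$ with $\|\xi^i\|=\iota>0$. Before period $0$, asset $i$ announces a number $\hat\beta_i\in[\frac12,\beta]$. The controller posts $\bar w^i$ in all periods $n<n_0$, with two exceptions. In period $0$ with probability $1-\hat\beta_i^2/2$, and in period $1$ with probability $\hat\beta_i$, it posts $\bar w^i\pm\xi^i$ with a fair random sign. At time $n_0$ it starts \eqref{e:alg} with the announced values.

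\begin{corollary}\label{t:unknown}
Suppose that (A1), (A2)(a), (A3) and (A4) hold, and that the $\beta_i\in[\frac12,\beta]$ are unknown. Let $0<\psi H\le c'$, $\alpha\le c/H$ and $n_0\ge H\log(NH/\psi^2)$. In every Nash equilibrium of this protocol, the left side of \eqref{e:main} has limit superior at most $C'(\alpha\sigma^2+\varepsilon_m^2+\psi^2/\alpha^2)$. The constants $c',C'>0$ depend only on $\mu$, $L$ and $\iota$.
\end{corollary}

\subsection{Limits That Apply to Every Controller}\label{s:limits}

Consider the scalar instance of \eqref{e:plant} in which a price must balance a feeder:
\begin{equation}\label{e:bench}
y_n=(1-\kappa)w_n+\Phi_n-r_n,\qquad r_n=1+b_n,\qquad
U^{(n)}(\phi,w)=\kappa w(\phi-\vartheta b_n)-\tfrac12\phi^2 .
\end{equation}
The term $(1-\kappa)w_n$ is competitive supply and $r_n$ is demand. The strategic asset has production cost $\phi^2/(2\kappa)$, and $U^{(n)}$ is its profit multiplied by $\kappa$. A price taker supplies $\kappa w_n$, so $\kappa\in(0,\frac12]$ is the market share. For the cost $y^2$, the stable price is $r_n$, and it is also optimal. With $e_n:=w_n-r_n$ we have $y_n=e_n+d_n$.

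The parameter $\vartheta\in\{0,1\}$ says who owns the fluctuating load. If $\vartheta=1$, it sits behind the asset's meter, and the billed quantity $\Phi_n-b_n$ carries the same information as $y_n$. If $\vartheta=0$, it belongs to third parties and only the feeder meter is available for control. The results below cover both values.

The controller reads $\hat y_n=y_n+\sigma\gamma_n$, where the standard Gaussian $\gamma_n$ is drawn after the asset acts. A \emph{controller} is any committed, possibly randomized, rule that maps past readings to prices in $[-2,4]$. It knows all parameters, including the discount factor $\beta\ge\frac12$. The asset sees $b_n$, the posted prices and the past readings. A \emph{scenario} specifies the law of $\{b_n\}$ and any further signals that the asset receives about it. Performance is measured by
\[
\cE_n:=\E[e_n^2+d_n^2],\qquad \bar\cE:=\limsup_{T\to\infty}\frac1T\sum_{n<T}\cE_n
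\]
under a best response of the asset. We set $\bar\cE=\infty$ if no best response exists. In statements about \eqref{e:bench}, the constants $c,C$ are absolute.

\begin{theorem}[Conservation law]\label{t:cons}
Let $b_n=\sum_{k\le n}h_{k,n}\eta_k$, where the $\eta_k$ are independent fair signs and the $h_{k,n}$ are deterministic with $\sum_k|h_{k,n}|\le\bar b$. Suppose that the asset learns $\eta_k$ in period $k$. For every controller, every best response and every $k$,
\begin{equation}\label{e:cons}
\Big|(1-\beta)\sum_{j\ge0}\beta^j\,\E[\eta_k w_{k+j}]\Big|\le\frac{\av{\cE}_k+3\bar b^2}{\kappa^2}.
\end{equation}
\end{theorem}

The sequence $j\mapsto\E[\eta_kw_{k+j}]$ is the impulse response of the price. For an accurate controller it is of first order in the disturbance, while the right side of \eqref{e:cons} is of second order. To first order, its $z$-transform must therefore vanish at $1/\beta$.

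Let $\cE^*$ be the infimum, over controllers, of the supremum of $\bar\cE$ over best responses and over scenarios with $|b_n|\le\kappa/2$ and $|b_{n+1}-b_n|\le\psi$.

\begin{theorem}\label{t:minimax}
For $0<\psi\le\kappa$ and $0\le\sigma\le\kappa$, the relation \eqref{e:law} holds with absolute constants. The optimal order is attained by \eqref{e:alg} when $\psi H\le\kappa^2$. When $\psi H\ge\kappa^2$, it is attained by the integrator
\begin{equation}\label{e:int}
w_{n+1}=\Proj_{[0,2]}(w_n-\alpha\hat y_n),\qquad w_0=1 .
\end{equation}
\end{theorem}

The quantity $\kappa^2$ is the order of the markup that the asset could impose in a static market. Price feedback can do substantially better only if the stable price moves by much less than this markup within one horizon.

For small disturbances the constant can be identified. Let $W(\zeta)=\sum_{j\ge0}W_j\zeta^j$ have real coefficients, $\|W\|_1:=\sum_j|W_j|<\infty$, and no zeros in $|\zeta|\le1$. Take $\sigma=0$ and $b_n=\epsilon\sum_{k\le n}W_{n-k}\eta_k$, with signs as in Theorem~\ref{t:cons}. Let $\cE^*(\epsilon)$ be the infimum of $\bar\cE$ over controllers and best responses in this scenario.

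\begin{theorem}\label{t:exact}
Put
\begin{equation}\label{e:V}
V:=W(0)^2+(1-\beta^2)\Big(\frac{W(\beta)-W(0)}{\beta}\Big)^2 .
\end{equation}
Then $\liminf_{\epsilon\to0}\cE^*(\epsilon)/\epsilon^2\ge V$. There is $\kappa_0=\kappa_0(W,\beta)>0$ such that $\cE^*(\epsilon)/\epsilon^2\to V$ whenever $\vartheta\kappa<\kappa_0$. In particular, this limit holds for every $\kappa$ when $\vartheta=0$.
\end{theorem}

The value $V$ depends only on $\beta$ and the spectral density $S(\varphi)=|W(e^{\mathrm i\varphi})|^2$, since $W$ has constant sign on $[0,1]$ and
\[
\log W(\rho)^2=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\rho^2}{|e^{\mathrm i\varphi}-\rho|^2}\,\log S(\varphi)\,d\varphi,\qquad 0\le\rho<1 .
\]
Its first term is the Kolmogorov--Szeg\H{o} prediction error, which is the optimum against a price taker. The whole of $V$ is the minimum variance for a linear plant with one period of delay and a single non-minimum-phase zero at $1/\beta$. For $W(\zeta)=1/(1-\rho\zeta)$, we get $V/W(0)^2\to2H$ as $\rho\uparrow1$.

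\section{Comparison with Slower Feedback}

We now compare \eqref{e:alg} analytically with the usual responses to manipulation.

\head{Setup:}
Take \eqref{e:bench} with $\sigma=0$ and $X:=\kappa^2/(\psi H)\ge1$. The first option is to keep the integrator \eqref{e:int} and reduce its step-size. This is the recursion of \cite{ld} for the present problem, with the regularization omitted. The second option is to respond late but always in the right direction, as delay and batching are designed to do. In a scenario of the type in Theorem~\ref{t:cons}, we say that a closed loop has \emph{no inverse response} if $\E[\eta_kw_{k+j}]\ge0$ for all $k$ and $j$.

\head{Results:}
Both options lose an unbounded factor as $X\to\infty$. The scenarios below belong to the class that defines $\cE^*$.

\begin{proposition}\label{t:slow}
(i) There is a sinusoidal demand for which \eqref{e:int} has $\bar\cE\ge c\,\kappa^2\psi H$ for every $\alpha\in(0,1]$.

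(ii) For $X\ge C$, there is a scenario as in Theorem~\ref{t:cons}, with $h_{k,n}\ge0$, in which every closed loop with no inverse response has $\bar\cE\ge c\,(\psi H\log X)^2$.
\end{proposition}

\begin{center}
\begin{tabular}{lll}
\toprule
Asset & Controller & Order of root-mean-square error\\
\midrule
price taker & optimal & $\psi$\\
forward-looking & integrator, best step-size & at least $\kappa\sqrt{\psi H}$\\
forward-looking & no inverse response & at least $\psi H\log X$\\
forward-looking & scheme \eqref{e:alg}, optimal & $\psi H$\\
\bottomrule
\end{tabular}
\end{center}

\section{Technical Proofs}

We use two facts about a nonnegative sequence $Y$. First, $\beta^H\ge\frac14$ because $H\ge2$. Covering an interval by windows of length $\lceil H\rceil$ therefore gives
\begin{equation}\label{e:window}
\sum_{l=t}^{t+j-1}Y_l\le4(H+j)\sup_{l\ge t}\av{Y}_l .
\end{equation}
Second, the upper Ces\`aro mean of $\av{Y}^\rho_n$ is at most that of $Y_n$. This follows from
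\[
\sum_{n<T}\av{Y}^\rho_n\le(1-\rho)\sum_{j\ge0}\rho^j\sum_{l<T+j}Y_l .
\]

\begin{proof}[Proof of Lemma~\ref{t:filter}]
By \eqref{e:filter}, $w^i_t=p^i_t-\hat\beta_iq^i_t$ and $p^i_{t+1}=p^i_t+(1-\hat\beta_i)q^i_t$. All these sequences are bounded, so for $|\zeta|<1$,
\[
\sum_{j\ge0}(w^i_{n+j}-p^i_n)\zeta^j=\frac{\zeta-\hat\beta_i}{1-\zeta}\sum_{j\ge0}q^i_{n+j}\zeta^j .
\]
Setting $\zeta=\beta_i$ gives the identity. On the circle $|\zeta|=\sqrt{\beta_i}$ we have $|\zeta-\beta_i|=\sqrt{\beta_i}\,|1-\zeta|$ and $|1-\zeta|\ge1/(2H)$. The modulus of the multiplier thus differs from $\sqrt{\beta_i}$ by at most $2H\varepsilon_\beta\le\frac15$, and so lies in $[\frac12,2]$. Parseval's identity on this circle gives the two inequalities.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{t:inc}]
Fix $i$ and $n$. Along any trajectory, define
\[
\Delta:=(1-\beta_i)\sum_{j\ge0}\beta_i^j\big[\Pi^{i,(n+j)}(w^i_{n+j})-\Pi^{i,(n+j)}(p^i_n)\big],\qquad Y:=\av{\|q^i\|^2}^{\beta_i}_n .
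\]
With $u_j:=w^i_{n+j}-p^i_n$, the bracket equals
\[
\nabla\Pi^{i,(n)}(p^i_n)^\top u_j+\big[\nabla\Pi^{i,(n+j)}(p^i_n)-\nabla\Pi^{i,(n)}(p^i_n)\big]^\top u_j+R_j,\qquad |R_j|\le\tfrac L2\|u_j\|^2 .
\]
By Lemma~\ref{t:filter}, the discounted average of the first term has modulus at most $LH|\beta_i-\hat\beta_i|\sqrt Y$. The second term has modulus at most $\psi_ij\|u_j\|$. Since $(1-\beta_i)\sum_j\beta_i^jj^2\le2H^2$, Cauchy--Schwarz bounds its average by $3H\psi_i\sqrt Y$. With $g_i:=H(L|\beta_i-\hat\beta_i|+3\psi_i)$, we obtain
\begin{equation}\label{e:Delta}
|\Delta|\le g_i\sqrt Y+2LY\le g_i^2+3LY .
\end{equation}
In case (a), $R_j\ge\frac\mu2\|u_j\|^2$, and hence $\Delta\ge\frac\mu8Y-g_i\sqrt Y\ge-2g_i^2/\mu$. In case (b) we may take $g_i=0$, and $R_j\ge0$ gives $\Delta\ge0$. These lower bounds hold along every trajectory, however the other assets retaliate.

Let primes refer to the trajectory in which asset $i$ switches at time $n$. Both trajectories have the same $p^i_n$ and the same surplus functions. By strong concavity, the expected utility in period $t$ under the profile is at most $\E\Pi^{i,(t)}(w^i_t)-\frac\mu2\E\|d^i_t\|^2$. After the switch it equals the expected surplus. Individual rationality gives
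\begin{equation}\label{e:IR}
\tfrac\mu2\av{\E\|d^i\|^2}^{\beta_i}_n\le\E\Delta-\E\Delta' .
\end{equation}

To pass from $\beta_i$ to $\beta$, let $\lambda_k$ be the Taylor coefficients of
\[
\frac{(1-\beta)(1-\beta_i\zeta)}{(1-\beta_i)(1-\beta\zeta)} .
\]
They are nonnegative, they sum to one, and $\av{\,\cdot\,}_n=\sum_k\lambda_k\av{\,\cdot\,}^{\beta_i}_{n+k}$. In cases (a) and (b), averaging \eqref{e:IR} in this way gives
\[
\av{\E\|d^i\|^2}_n\le C\big(\av{\E\|q^i\|^2}_n+\E g_i^2\big).
\]
Now sum over $i$ and use $\sum_ig_i^2\le CH^2(\psi^2+\varepsilon_\beta^2)$. In case (c), apply \eqref{e:Delta} to both trajectories. The right side of \eqref{e:IR} is then at most $2\E g_1^2+6L\bar q_n^2$, and the same averaging completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{t:loop}]
Assume $\alpha H\le\frac14$. The number $\bar q:=\sup_n\|q_n\|_2/\omega_n$ is finite because $\cW$ is compact. Put $B:=1+\bar q+\bar d$. The weights are nonincreasing and satisfy
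\begin{equation}\label{e:weights}
\omega_t\le\varrho^{-j}\omega_{t+j}\le e^{\alpha j/2}\omega_{t+j}.
\end{equation}
By \eqref{e:window} and Cauchy--Schwarz,
\begin{equation}\label{e:dsum}
\sum_{l=t}^{t+j-1}\|d_l\|_2\le2\sqrt{j(H+j)}\;\bar d\,\omega_t .
\end{equation}

\emph{Step 1: tracking.} Let $M_n:=a[\Psi^{(n)}(z_n,\nu^{(n)}(w_n,\gamma_n),\gamma_n)-\bar\Psi^{(n)}(z_n)]$. This is a martingale difference with $\|M_n\|_2\le\sigma$. Since $aL\le1$ and $\|z_n-x_n\|\le2\|q_n\|$, we can write
\begin{equation}\label{e:SA}
s_{n+1}=(1-\alpha)s_n+\alpha\cT^{(n)}(s_n)-\alpha(M_n+R_n),\qquad
\|R_n\|_2\le2\|q_n\|_2+\|d_n\|_2+\varepsilon_m .
\end{equation}
By (A4), $\cT^{(n)}$ changes by at most $2\psi$ per period, so $\|\sP_{n+1}-\sP_n\|\le2\psi/\chi$. Define $m_0=0$ and $m_{n+1}=(1-\alpha)m_n-\alpha M_n$. Then $\|m_n\|_2\le\sqrt\alpha\,\sigma\le\omega_n$. For $\tilde s_n:=s_n-\sP_n-m_n$, the contraction property gives
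\[
\|\tilde s_{n+1}\|_2\le(1-\alpha\chi)\|\tilde s_n\|_2+\alpha\|d_n\|_2+C\alpha(1+\bar q)\,\omega_n .
\]
Iterate this for $j\le\lceil1/\alpha\rceil$ steps, using \eqref{e:weights}, \eqref{e:dsum} and $1-\alpha\chi\le\varrho^2$. The result is
\[
\frac{\|\tilde s_{t+j}\|_2}{\omega_{t+j}}\le\varrho^{\,j}\,\frac{\|\tilde s_t\|_2}{\omega_t}+CB .
\]
We have $\varrho^{\lceil1/\alpha\rceil}\le e^{-\chi/2}$ and $\|\tilde s_0\|_2\le\omega_0$. Hence $\|s_n-\sP_n\|_2\le CB\omega_n$ for all $n$.

\emph{Step 2: increments.} By (A4), $\|x_{t+j}-x_t\|\le\|s_{t+j}-s_t\|+j\psi$. Sum \eqref{e:SA} over $j$ periods. Use Step 1 together with $\|\cT^{(l)}(s_l)-s_l\|\le2\|s_l-\sP_l\|$, the bound \eqref{e:dsum}, and the orthogonality of the $M_l$. For all $t$ and $j$ this gives
\begin{equation}\label{e:incr}
\E\|x_{t+j}-x_t\|^2\le Cj\,\big[\alpha^2(H+j)B^2+\alpha\big]\,\omega_t^2 .
\end{equation}

\emph{Step 3: the gap.} Set $x_t:=x_0$ for $t<0$. Then
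\[
q^i_n=\sum_{j\ge1}(1-\hat\beta_i)\hat\beta_i^{\,j-1}(x^i_n-x^i_{n-j}).
\]
With $u=1-\hat\beta_i\in[1/H,1]$, the $j$th weight is at most $e\,ue^{-uj}\le\frac2je^{-j/(2H)}$. Apply Jensen's inequality in each block, bound the weights, and sum over $i$. By \eqref{e:weights} and \eqref{e:incr},
\[
\E\|q_n\|^2\le C\omega_n^2\sum_{j\ge1}e^{-j/(2H)}e^{\alpha j}\big[\alpha^2(H+j)B^2+\alpha\big]\le C\alpha HB^2\omega_n^2 .
\]
Thus $\bar q\le C\sqrt{\alpha H}(1+\bar q+\bar d)$. For small enough $\alpha H$, the term in $\bar q$ on the right can be absorbed. This proves the second claim, and Step 1 then gives the first.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $\bar d:=\sup_n\av{\E\|d\|^2}_n^{1/2}/\omega_n$. It is finite, by Lemma~\ref{t:inc} with $\bar q_n\equiv\operatorname{diam}\cW$. Lemma~\ref{t:loop} therefore applies to the profile. In case (c) it also applies, with the same $\bar d$, to a switch at any time $n$, because the distortion under that switch is $d_t\mathbf 1_{t<n}$.

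Apply Lemma~\ref{t:inc} with $\bar q_n=C\sqrt{\alpha H}(1+\bar d)\omega_n$. Since $H\psi\le\psi/\alpha\le\omega_n$ and $H\varepsilon_\beta\le\omega_n$, we obtain
\[
\bar d\le C\sqrt{\alpha H}\,(1+\bar d)+C .
\]
For small enough $c$ this implies $\bar d\le C$. Finally, $\|z_n-\zP_n\|\le2\|q_n\|+\|s_n-\sP_n\|$, so Lemma~\ref{t:loop} bounds the left side of \eqref{e:main} by $C\omega_n^2$. Let $\omega_\infty$ decrease to its lower limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{t:unknown}]
Condition on the information of asset $i$ at its announcement, including the announcement itself. For $t=0,1$, let $J_t$ be the conditional expectation of
\[
\tfrac12\Pi^{i,(t)}(\bar w^i+\xi^i)+\tfrac12\Pi^{i,(t)}(\bar w^i-\xi^i)-\Pi^{i,(t)}(\bar w^i).
\]
Then $J_0\ge\mu\iota^2/2$ and $|J_1-J_0|\le\psi_i\iota$. If the asset announces $\rho$, its payoff from periods $n<n_0$ is at most a constant plus $J_0(1-\rho^2/2)+\beta_iJ_1\rho$. Equality holds if it takes prices. Later periods contribute at most $LH\beta^{n_0}$, and at least $-LH\beta^{n_0}$ if it takes prices.

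Compare the equilibrium with announcing $\beta_i$ and taking prices forever. This deviation can be made on any event that the asset observes. With $\delta=\hat\beta_i-\beta_i$, we therefore have almost surely
\[
\tfrac14\mu\iota^2\delta^2\le\tfrac12J_0\delta^2\le\psi_i\iota|\delta|+2LH\beta^{n_0}.
\]
Summing over $i$ gives $\sum_i(\hat\beta_i-\beta_i)^2\le C'(\psi^2+NH\beta^{n_0})\le2C'\psi^2$. For small $c'$, (A5) holds with $\varepsilon_\beta^2=2C'\psi^2$. Apply Theorem~\ref{t:main} with time origin $n_0$, and use $H\le1/\alpha$.
\end{proof}

We turn to the model \eqref{e:bench}. With $\ell_n:=\vartheta b_n/\kappa$, the utility in period $n$ is
\begin{equation}\label{e:util}
\kappa^2f_n(w_n)-\tfrac12d_n^2,\qquad f_n(w):=\tfrac12w^2-\ell_nw .
\end{equation}
Prices are bounded and price-taking is available, so every best response has $\av{\E d^2}_k<\infty$ for all $k$.

\begin{proof}[Proof of Theorem~\ref{t:cons}]
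Regard every variable as a function of the signs, the noise and the random seeds. Let a prime denote its value when $\eta_k$ is replaced by $-\eta_k$. Nothing before period $k$ depends on $\eta_k$.

Fix $\varsigma\in\{\pm1\}$ and let $I$ be the indicator of $\{\eta_k=\varsigma\}$. On this event, let the asset play $\Phi'_n+r_n-r'_n$ for all $n\ge k$. By induction, the readings and prices are then $\hat y'_n$ and $w'_n$, so the asset can compute $\Phi'_n$ from its own observations. Its distortion is $d'_n+r_n-r'_n$. This deviation is not profitable. Dropping the cost of the original distortion, we get
\begin{equation}\label{e:mimic}
0\le\E\Big[I\,\big\langle f(w)-f(w')+\tfrac1{2\kappa^2}(d'+r-r')^2\big\rangle_k\Big].
\end{equation}
Up to a term that does not involve $w$, we have $f_n(w)=w+\frac12(w-1-\ell_n)^2$. Also $w_n-1-\ell_n=e_n+b_n-\ell_n$, with $|b_n-\ell_n|\le\bar b/\kappa$, and $|r_n-r'_n|\le2\bar b$. Hence
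\[
f_n(w_n)-f_n(w'_n)\le w_n-w'_n+e_n^2+\bar b^2/\kappa^2,\qquad
\tfrac12(d'_n+r_n-r'_n)^2\le(d'_n)^2+4\bar b^2 .
\]
Flipping $\eta_k$ preserves the probability measure. Thus $\E[I(w_n-w'_n)]=\varsigma\,\E[\eta_kw_n]$ and $\E[I(d'_n)^2]\le\E d_n^2$. Since $\E I=\frac12$, \eqref{e:mimic} yields
\[
-\varsigma\,\av{\E[\eta_kw]}_k\le\kappa^{-2}\big(\av{\cE}_k+\tfrac52\bar b^2\big).
\]
Both values of $\varsigma$ are allowed, which proves \eqref{e:cons}.
\end{proof}

Several lower bounds use the following \emph{tent scenario}, with slope $\psi'\le\psi$ and half-width $K$. For block starts $k\in\{0,2K,4K,\dots\}$ and $0\le j<2K$, put
\[
b_{k+j}=\eta_k\tau_j,\qquad \tau_j:=\psi'\min\{j,2K-j\},\qquad \bar b:=\psi'K .
\]
The mean of $\tau_j$ over a block is $\bar b/2$. With $\tau_j:=0$ for $j\ge2K$,
\begin{equation}\label{e:resp}
\E[\eta_kw_{k+j}]=\tau_j+\E[\eta_ke_{k+j}],\qquad |\E[\eta_ke_{k+j}]|\le\cE_{k+j}^{1/2}.
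\end{equation}
Let $A_k$ be the mean of $\cE_n$ over the block that starts at $k$. Suppose that $K\ge H$ and $\bar\cE<\cE'$. By the Ces\`aro fact above, some block start satisfies $\sum_{l\ge0}2^{-l}A_{k+2Kl}\le2\cE'$. Since $\beta^{2K}\le\frac12$, this $k$ has
\begin{equation}\label{e:good}
A_k\le2\cE',\qquad \av{\cE}_k\le4(K/H)\,\cE' .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:minimax}]
It suffices to prove the lower bound for each term separately.

\emph{The foresight term.} Take tents with $K=\lceil H\rceil\le\frac32H$ and $\psi'=\min\{\psi,\kappa^2/(100H)\}$. Then $\psi'H\le\bar b\le0.015\,\kappa^2$, and
\[
(1-\beta)\sum_j\beta^j\tau_j=\psi'H\beta(1-\beta^K)^2\ge\bar b/8 .
\]
Suppose that $\bar\cE<\bar b^2/1536$. By \eqref{e:good}, some block start has $\av{\cE}_k\le(\bar b/16)^2$. Then \eqref{e:cons} and \eqref{e:resp} give $\bar b/8\le\bar b/16+4\bar b^2/\kappa^2$. This forces $\bar b\ge\kappa^2/64$, a contradiction. Hence $\bar\cE\ge c\min\{\psi H,\kappa^2\}^2$.

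\emph{The delay term.} Take $b_n=\psi\eta_n/2$. The price $w_n$ is independent of $\eta_n$, so $\cE_n\ge\psi^2/4$.

\emph{The noise term.} Let $K=\lfloor\frac13(\sigma/\psi)^{2/3}\rfloor$. If $K=0$, then $(\sigma^2\psi)^{2/3}\le9\psi^2$ and the previous case suffices. Otherwise take tents with $\psi'=\psi$. Then
\[
\tfrac16(\sigma^2\psi)^{1/3}\le\bar b\le\kappa/3,\qquad K\bar b^2\le\sigma^2/27 .
\]
The asset might use its distortions to signal to the controller, so we bound the information in the readings directly. Given the past, the reading at time $n$ is equivalent to $b_n-d_n-\sigma\gamma_n$. Let $\mathcal G$ consist of the controller's seed and all readings through the end of the block starting at $k$. The seed and the readings before $k$ are independent of $\eta_k$. The chain rule and the Gaussian channel bound give
\[
\mathcal I:=I(\eta_k;\mathcal G)\le\sum_{n=k}^{k+2K-1}\frac{\E(b_n-d_n)^2}{2\sigma^2}\le\frac{2K(\bar b^2+A_k)}{\sigma^2}.
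\]
If $A_k\le\bar b^2$, then $\mathcal I\le\frac14$, and Pinsker's inequality gives $\E[(\E[\eta_k\mid\mathcal G])^2]\le2\mathcal I\le\frac12$. The prices in the block are $\mathcal G$-measurable, so $\E e_{k+j}^2\ge\tau_j^2/2$. In all cases, therefore, $A_k\ge\bar b^2/8$. This holds for every block.

\emph{The filtered scheme.} Take $\cZ^{(n)}=\cW=[0,2]$, $\widehat\Psi_n=\hat y_n$ and $\hat\beta_1=\beta$. Then $\bar\Psi^{(n)}(w)=w-r_n$, and (A1)--(A5) hold in case (c) with $\mu=1$, $L=3$ and $\varepsilon_m=\varepsilon_\beta=0$. Choose $\alpha=\min\{c/H,(\psi/\sigma)^{2/3}\}$. Theorem~\ref{t:main} and \eqref{e:window} give
\[
\bar\cE\le C\big[(\psi H)^2+(\sigma^2\psi)^{2/3}\big].
\]

\emph{The integrator.} Choose $\alpha=\min\{1,(\psi/\sigma)^{2/3}\}$. Let $w'$ be the price path after a switch at time $n$. Then $w'_n=w_n$, and for $t\ge n$,
\begin{equation}\label{e:incrstab}
|w_{t+1}-w'_{t+1}|\le(1-\alpha)|w_t-w'_t|+\alpha|d_t| .
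\end{equation}
It follows that $\av{|w-w'|}_n\le\av{|d|}_n$. Each $f_t$ is $\frac52$-Lipschitz on $[0,2]$, so optimality gives
\[
\tfrac12\av{\E d^2}_n\le\tfrac52\kappa^2\av{\E d^2}_n^{1/2}.
\]
Thus $\av{\E d^2}_n\le25\kappa^4$, and by \eqref{e:window} the long-run average of $\E d_n^2$ is at most $100\kappa^4$.

Now take the switch at time $0$. By \eqref{e:incrstab} and Jensen's inequality, the long-run average of $\E|w_t-w'_t|^2$ is also at most $100\kappa^4$. The price-taking error $e'_t=w'_t-r_t$ satisfies
\[
\E(e'_{t+1})^2\le(1+\alpha)\big[(1-\alpha)^2\E(e'_t)^2+\alpha^2\sigma^2\big]+(1+1/\alpha)\psi^2 ,
\]
so $\limsup_t\E(e'_t)^2\le2\alpha\sigma^2+2\psi^2/\alpha^2$. Hence $\bar\cE\le C[\kappa^4+\psi^2+(\sigma^2\psi)^{2/3}]$.

Both controllers admit a best response. The surplus is bounded, so distortions beyond a fixed size are dominated and the action set may be taken compact. The controller state is known to the asset and evolves continuously in the state and the action. The Bellman operator is then a contraction on the bounded functions that are measurable in the exogenous history and continuous in the state. A measurable maximizer at its fixed point is a best response.
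\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:exact}]
\emph{Lower bound.} We may assume that $\bar\cE\le2V\epsilon^2$, and that $\epsilon$ is small enough that $|e_n|\le4$. Put $c_{k,j}:=\E[\eta_ke_{k+j}]$ and $\Omega:=|W(\beta)-W(0)|$. Then $\E[\eta_kw_{k+j}]=\epsilon W_j+c_{k,j}$. Since $w_k$ is independent of $\eta_k$, we have $c_{k,0}=-\epsilon W_0$.

Choose $J$ with $4H\beta^J\le\epsilon^2$. Theorem~\ref{t:cons} gives
\[
\Big|\sum_{j=1}^J\beta^jc_{k,j}\Big|\ge\epsilon\Omega-\delta_k,\qquad
\delta_k:=\epsilon^2+H\kappa^{-2}\big(\av{\cE}_k+3\epsilon^2\|W\|_1^2\big).
\]
By Cauchy--Schwarz and $(1-\beta^2)/\beta^2\le3$,
\[
\sum_{j=0}^Jc_{k,j}^2\ge\epsilon^2W_0^2+\frac{1-\beta^2}{\beta^2}(\epsilon\Omega-\delta_k)_+^2\ge\epsilon^2V-6\epsilon\Omega\,\delta_k .
\]
Bessel's inequality gives $\cE_n\ge\sum_{k\le n}c_{k,n-k}^2$. Therefore
\[
\sum_{n<T+J}\cE_n\ge\sum_{k<T}\sum_{j=0}^Jc_{k,j}^2 .
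\]
The upper Ces\`aro mean of $\delta_k$ is $O(\epsilon^2)$, uniformly over the controllers considered. Hence $\bar\cE\ge\epsilon^2V-O(\epsilon^3)$.

\emph{Upper bound.} Define
\[
Q(\zeta):=W(\zeta)-W(0)-\frac{A\zeta}{1-\beta\zeta},\qquad A:=\frac{(1-\beta^2)(W(\beta)-W(0))}{\beta}.
\]
Then $Q(0)=Q(\beta)=0$ and $\sum_j(W_j-Q_j)^2=W(0)^2+A^2/(1-\beta^2)=V$.

The controller passes $(w_n-1-y_n)/\epsilon=(b_n-d_n)/\epsilon$ through the causal filter $1/W$ and obtains a sequence $v_n$. It sets $\hat\eta_n=1$ if $v_n\ge0$ and $\hat\eta_n=-1$ otherwise, and it posts
\[
w_n=\Big(1+2\epsilon\sum_{k<n}Q_{n-k}\hat\eta_k\Big)^{1/2}.
\]
For small $\epsilon$ this price lies in $[\frac12,2]$. Because $Q(0)=Q(\beta)=0$, we have $\sum_n\beta^nw_n^2=H$ whatever the asset does. This is a discounted quota in the sense of \cite{fra}.

Let $w^0$ be the price path when $d\equiv0$, in which case $\hat\eta=\eta$. Put $\underline W:=\min_{|\zeta|\le1}|W(\zeta)|$. A wrong sign requires $|v_n-\eta_n|\ge1$, so $|\hat\eta_n-\eta_n|\le2(v_n-\eta_n)^2$. Parseval's identity gives
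\[
\sum_n\beta^n(v_n-\eta_n)^2\le(\epsilon\underline W)^{-2}\sum_n\beta^nd_n^2 .
\]
Moreover, $|w_n-w^0_n|\le2\epsilon\sum_k|Q_{n-k}||\hat\eta_k-\eta_k|$ and $|b_n|\le\epsilon\|W\|_1$. By \eqref{e:util}, the gain over price-taking along any sample path is at most
\[
\vartheta\kappa\sum_n\beta^n|b_n||w_n-w^0_n|-\tfrac12\sum_n\beta^nd_n^2
\le\Big(\frac{4\vartheta\kappa\|W\|_1\|Q\|_1}{\underline W^2}-\frac12\Big)\sum_n\beta^nd_n^2 .
\]
Set $\kappa_0:=\underline W^2/(8\|W\|_1\|Q\|_1)\in(0,\infty]$. If $\vartheta\kappa<\kappa_0$, price-taking is the unique best response. Then $e_n=\epsilon\sum_{k\le n}(Q_{n-k}-W_{n-k})\eta_k+O(\epsilon^2)$ uniformly in $n$, and $\bar\cE=\epsilon^2V+O(\epsilon^3)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{t:slow}]
Part (i). Let $b_n=\frac\kappa2\sin(\pi n/J)$ with $J=\lceil2\kappa/\psi\rceil$. Without the projection,
\[
w_{n+1}=(1-\alpha)w_n+\alpha(r_n-d_n).
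\]
The choice $d_n=0$ keeps this recursion in $[0,2]$. Every projected price path can therefore be produced without projection, by distortions of no larger modulus. It suffices to solve the unprojected problem and check that its solution stays in $[0,2]$.

The map from $d$ to $w$ has gain at most one in the discounted $\ell_2$ norm, so the payoff is a strictly concave quadratic function of $d$. Its stationarity condition is
\[
d_n=-\kappa^2\sum_{j\ge1}\alpha\beta^j(1-\alpha)^{j-1}(w_{n+j}-\ell_{n+j}).
\]
The weights sum to $\Lambda=\alpha\beta/(1-\beta+\alpha\beta)$, and $\frac14\min\{1,\alpha H\}\le\Lambda\le1$. If $-\frac52\kappa^2\le d_n\le0$ for all $n$, then $w_n\in[\frac34,2]$ and $w_n-\ell_n\in[\frac14,\frac52]$. The right side of the stationarity condition thus maps this set of sequences into itself, and it is a contraction in the supremum norm. Its fixed point is the best response, and it satisfies $d_n\le-\kappa^2\Lambda/4$. Hence
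\[
\bar\cE^{1/2}\ge c\,\kappa^2\min\{1,\alpha H\}.
\]

Next, $r_{n+J}-r_n=e_n-e_{n+J}-\alpha\sum_{t=n}^{n+J-1}(e_t+d_t)$, and the left side has root mean square $\kappa/\sqrt2$. Thus $\kappa/\sqrt2\le(2+\sqrt2\,\alpha J)\,\bar\cE^{1/2}$, which gives
\[
\bar\cE^{1/2}\ge c\min\{\kappa,\psi/\alpha\}.
\]
If $\alpha H\ge1$ or $\psi/\alpha\ge\kappa$, then $\bar\cE\ge c\kappa^4\ge c\kappa^2\psi H$. Otherwise multiply the two bounds.

Part (ii). Assume $\log X\ge8$. Take tents with $\psi'=\psi$ and $K=\lceil\frac18H\log X\rceil$. Then $H\le K\le\frac14H\log X$ and $\bar b\le\kappa^2\log X/(4X)$.

Suppose that $\bar\cE<\bar b^2/32$, and choose $k$ as in \eqref{e:good}. By \eqref{e:resp}, the mean of $\E[\eta_kw_n]$ over this block is at least $\bar b/4$. All terms on the left of \eqref{e:cons} are nonnegative, so
\[
\frac{K}{2H}\,\beta^{2K}\,\bar b\le\frac{4K}{H}\,\frac{\bar b^2}{\kappa^2}.
\]
This gives $\beta^{2K}\le2\log X/X$. On the other hand, $\beta^{2K}\ge4^{-2K/H}\ge X^{-\log2}$. The two bounds are incompatible for large $X$. Hence $\bar\cE\ge\bar b^2/32\ge c(\psi H\log X)^2$.
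\end{proof}

\section{Conclusions}

A controller can make the decision-dependent model of its assets valid even when they anticipate the feedback. It does so by fixing the present value of its prices, at the cost of a bandwidth of order $1-\beta$. In the power-balance model this gives the optimal order of tracking error whenever $\psi H\le\kappa^2$, and the small-signal limit is that of a plant with a zero at $1/\beta$.

The analysis assumes a committed controller, utilities that are additive over time, no lump-sum transfers, and room for prices to overshoot their nominal range. For several assets we bound all equilibria but do not prove that one exists, and the lower bounds concern a single asset or cartel. We do not know whether \eqref{e:V} remains attainable for large market shares when the fluctuating load is the asset's own.

\end{document}
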